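# Weighted Core-Elements: The Minimax Efficiency of Element-wise Selection for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core-elements estimator of Li, Yu, Li and Meng replaces one copy of the $n\times p$ predictor matrix in the normal equations by a matrix with $rp$ non-zero elements. They ask how small the variance can be made at this budget. We determine the minimax answer, including its constant, when the selected elements may be reweighted. For every predictor matrix, we construct an unbiased estimator with effective sample size at least $\{2-o(1)\}\,r\log(n/r)$, simultaneously for all linear combinations of the coefficients. This holds whenever $r\ge p$, $n/r\to\infty$ and $\log(n/r)\le p^{1/20}$, with no assumption on sparsity, tails, leverage or conditioning. On a Gaussian design, no choice of elements and weights does better. In contrast, neither $r$ weighted rows nor $rp$ unweighted elements can guarantee more than $r$. The construction takes expected polynomial time and does not use the responses.

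*Keywords:* Coresets, Linear model, Minimax efficiency, Principal angles, Subset selection.

## 1 Introduction

Subsampling reduces a large regression problem by keeping part of the data. Most methods keep $r$ rows of the predictor matrix $X\in\mathbb R^{n\times p}$. A good choice of rows can be worth much more than $r$ typical observations when the leverage scores vary widely. When they are all equal, no choice is worth more than $r$.

Li et al. (2024a) proposed to select elements instead. Their core-elements estimator is $(X^{*\top}X)^{-1}X^{*\top}y$, where $X^*$ retains the $r$ elements of largest magnitude in each column. In their Section 3.1 they pose the problem of minimizing the variance of such an estimator for a given number of elements, and they approximately minimize an upper bound in its place. Their method was designed for sparse matrices, but in their experiments it also beat row selection on dense ones.

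We ask whether elements have an advantage over rows on *every* design, and how large it is. We say that an unbiased estimator has effective sample size $N$ if its covariance matrix is at most $n/N$ times that of full least squares. There are three results.

1. **A guarantee for every design.** With $rp$ weighted elements, we attain $N\ge\{2-o(1)\}r\log(n/r)$ (Theorem 2). This covers, for example, designs with entries $\pm1$, where no element is larger than another, as well as clustered and nearly collinear designs.
2. **A matching converse.** On a Gaussian design, no selection and weighting exceeds this value to first order (Theorem 4). The minimax effective sample size is therefore $\{2+o(1)\}r\log(n/r)$ (Corollary 5).
3. **The role of the weights.** The largest-magnitude rule of Li et al. is asymptotically optimal on standard Gaussian designs. In the worst case, however, even the best unweighted selection has $N\le r$ (Proposition 7).

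These results concern statistical efficiency per selected element. Finding our elements costs more than one least squares fit. Once they are found and one $p\times p$ matrix is factored, each response vector is processed in $O(rp)$ time.

Section 2 reviews earlier work. Section 3 gives the construction and its guarantee, and Section 4 shows that it is optimal. All proofs are in the supplementary material that follows the discussion.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The number of non-zero elements is $\mathrm{nnz}(\cdot)$, the column space is $\mathrm{col}(\cdot)$, and $\odot$ is the element-wise product. The orthogonal projection onto a subspace $W$ is $P_W$, and $P_Z=P_{\mathrm{col}(Z)}$. The symbol $\preceq$ is the positive semi-definite order. The letter $C$ denotes absolute constants that may change from line to line.

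### 2.1 Row-wise Subsampling for Least Squares

Let $y=X\beta+\varepsilon$, where $X$ has full column rank and rows $x_i^\top$. The errors are i.i.d. with mean zero and variance $\sigma^2$. Variances of estimators are always conditional on $X$ and on the selection. The estimator $\widehat\beta_{\rm OLS}$ has covariance $\sigma^2(X^\top X)^{-1}$.

For $r>p$, Avron and Boutsidis (2013, Theorem 3.5) find $r$ rows of any design with effective sample size at least
$$
(\sqrt r-\sqrt p)^2\big/\big(1+\sqrt{r/n}\big)^2 .
$$
Their method builds on Batson, Spielman and Srivastava (2012). The bound is $\{1-o(1)\}r$ when $p\ll r\ll n$, and designs with equal leverage scores show that it cannot be improved.

Larger gains have been obtained under distributional assumptions. Wang, Yang and Stufken (2019) exploit extreme rows when $p$ is fixed. Wang et al. (2023) show that row sampling gains little over uniform sampling in high dimensions. They propose averaging groups of rows, which gives a logarithmic gain for independent normal covariates. That is the closest precedent for the logarithm obtained here.

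### 2.2 Element-wise Selection

Classical element-wise sampling seeks a sparse matrix close to $X$ in spectral norm (Achlioptas and McSherry, 2007). The $(1+\epsilon)$-relative error theorem of Li et al. (2024a) assumes such closeness, and in particular needs $\|X-X^*\|_2\le\epsilon^{1/2}\|X\|_2$. For an orthogonal design with entries $\pm1$, this forces $r\ge(1-\epsilon)n$. The method has since been extended to additive models (Li, Zhang and Meng, 2024b) and to alternating least squares (Xue et al., 2025). The guarantee in the latter paper has a hypothesis of the same kind.

Our sparse matrix need not be close to $X$. Table 1 compares the three kinds of selection.

**Table 1.** Best effective sample size that can be guaranteed for all designs, when $p\ll r\ll n$ and $\log(n/r)\le p^{1/20}$.

| Selection | Effective sample size | Reference |
|---|---|---|
| $r$ rows, any weights | $\{1+o(1)\}\,r$ | Avron and Boutsidis (2013) |
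| $rp$ elements, no weights | $\{1+o(1)\}\,r$ | Proposition 7(a) and the line above |
| $rp$ elements, any weights | $\{2+o(1)\}\,r\log(n/r)$ | Corollary 5 |

## 3 Weighted Core-Elements

### 3.1 Problem Setup

Let $r$ be an integer. For $Z\in\mathbb R^{n\times p}$ with $\mathrm{nnz}(Z)\le rp$, consider the unbiased estimator
$$
\widetilde\beta=(Z^\top X)^{-1}Z^\top y .
$$
Given $Z$, it is computed in $O(rp^2+p^3)$ time. Li et al. take $Z=S\odot X$ with a binary matrix $S$. If $X$ has no zero element, our class consists exactly of the matrices $S\odot X$ with at most $rp$ non-zero real weights. For other $X$ the same is true, zero rows apart, after a generic linear change of the predictors. The budget $rp$ is a total over all columns.

Define
$$
N(X,Z)=\max\{N:\ N\operatorname{var}(\widetilde\beta)\preceq n\operatorname{var}(\widehat\beta_{\rm OLS})\},
$$
with $N(X,Z)=0$ if $Z^\top X$ is singular. A lower bound on $N$ controls the mean squared error, the prediction error and the variance of every contrast.

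**Lemma 1.** *We have*
$$
N(X,Z)=n\min_{v\in\mathrm{col}(X),\,\|v\|=1}\|P_Zv\|^2\ \ge\ \frac{n\,\sigma_{\min}^2(X^\top Z)}{\|X\|_2^2\,\|Z\|_2^2}. \tag{1}
$$
*If $Z$ has rank $p$, then $N(X,Z)=N(Z,X)$.*

Thus $N/n$ is the squared cosine of the largest principal angle between the two column spaces.

### 3.2 Main Algorithm

The algorithm takes a random linear combination of the whitened predictors and keeps some of its extreme entries. This gains a logarithmic factor unless many rows are correlated with a single row. In that event, a signed sum of those rows is an even more informative sparse column, and we use it instead. The two kinds of column handle all but a small part of the problem, and a sparse correction handles the rest.

**Parameters.** Put $L=\min\{\log(n/r),\,p^{1/20}\}$, which we assume exceeds a large absolute constant. Let
$$
\eta=L^{-1/10},\qquad k=\frac{r}{1+14\eta},\qquad q=L^{22}e^{-L}.
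$$
For $g\sim N(0,1)$, define $t$ by $\operatorname{pr}(|g|>t)=q$, and let
$$
\tau=E(|g|\mid |g|>t),\qquad \lambda=k\tau^2,\qquad h=\lceil 2\lambda L^{18}/p\rceil .
$$
The number $\lambda\approx2rL$ is the target effective sample size.

**Preprocessing.** Replace $X$ by $\sqrt n\,X(X^\top X)^{-1/2}$, which does not change $N$. Then replace each row $x_i$ by $m_i=1+\lfloor\eta\|x_i\|^2/p\rfloor$ copies of $x_i/\sqrt{m_i}$. The second operation multiplies $X$ on the left by a matrix $J$ with orthonormal columns and one non-zero element per row. We still call the result $X$. It has $n'$ rows and satisfies
$$
X^\top X=nI,\qquad \|x_i\|^2\le p/\eta,\qquad n'\le(1+\eta)n. \tag{2}
$$

**Balanced matrices.** Let $0<\delta\le1$ and $b_j=1+2\delta+j\delta/p$. A matrix $V$ with $j\le p$ columns is *$\delta$-balanced* if
$$
V^\top V\prec b_jI\quad\text{and}\quad \operatorname{tr}\{(b_jI-V^\top V)^{-1}\}\le j/\delta .
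$$
This implies $\|V\|_2^2\le1+3\delta$. The matrix with no columns is balanced.

**Candidates.** The algorithm maintains a matrix $H$ with $n'$ rows and a subspace $W\subseteq\mathbb R^p$ of dimension $d$. Put
$$
\omega_i=\frac{\|P_Wx_i\|}{\sqrt d},\qquad \mathcal I=\{i:\ \omega_i\ge1/L\text{ and row }i\text{ of }H\text{ is zero}\}.
$$
For $i\in\mathcal I$, let $u_i=P_Wx_i/\|P_Wx_i\|$. Two indices $i,i'\in\mathcal I$, possibly equal, are *neighbors* if $|u_i^\top u_{i'}|>L^{-6}$.

To draw a *candidate*, take $\theta\sim N(0,P_W)$. Independently of $\theta$, take independent Bernoulli variables $\xi_i$ with means $k\omega_i/(nq)$. Set
$$
z_i=k^{-1/2}\,\xi_i\operatorname{sign}(u_i^\top\theta)\,\mathbb I(|u_i^\top\theta|>t)\quad(i\in\mathcal I),
$$
with $z_i=0$ otherwise, and put $\bar z=E(z\mid\theta)$.

**Algorithm 1** Weighted core-elements

1. Preprocess $X$, and let $H$ have no columns.
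2. Set $W=\mathrm{col}(X^\top H)^\perp$, and let $Z_1$ and $\bar Z_1$ have no columns.
3. While $\dim W\ge\eta^{13}p$, do one of the following.
   - *Cluster step.* If some $i\in\mathcal I$ has at least $h$ neighbors, choose $h$ of them. Append to $H$ the column with entries $\operatorname{sign}(u_i^\top u_{i'})/\sqrt h$ at the chosen indices $i'$ and zeros elsewhere. While some column of $X^\top H$ has squared distance less than $\lambda L^2$ from the span of the others, delete the corresponding column of $H$. Return to line 2.
   - *Threshold step.* Otherwise, draw candidates until (A1)–(A4) below hold. Append $z$ to $Z_1$ and $\bar z$ to $\bar Z_1$, and replace $W$ by $W\cap\theta^\perp$.
4. Pad with zero columns to form the $n'\times p$ matrices $Z_0=[H,Z_1,0]$ and $\bar Z_0=[H,\bar Z_1,0]$. Take a singular value decomposition $M=X^\top\bar Z_0=U_1\operatorname{diag}(s_j)U_2^\top$, and set
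$$
\Delta=U_1\operatorname{diag}\{(\sqrt\lambda-s_j)_+\}U_2^\top,\qquad F=X\Delta/n .
$$
5. Form $Z_2$ from $F$ one column at a time. Independently keep $F_{ij}$ with probability $\min(1,nF_{ij}^2/\eta^2)$, and divide each kept element by its probability. Redraw column $j$ until it has at most $2n\sum_iF_{ij}^2/\eta^2$ non-zero elements and the first $j$ columns of the following matrix are $1$-balanced:
$$
\frac1{13\eta}\begin{pmatrix}Z_2-F\\ p^{-1/2}X^\top(Z_2-F)\end{pmatrix}. \tag{3}
$$
6. Return $Z=J^\top(Z_0+Z_2)$.

The acceptance conditions are:

- (A1) $\mathrm{nnz}(z)\le(1+2\eta)k$.
- (A2) $\big\|X^\top\bar z-\sqrt\lambda\,\theta/\|\theta\|\big\|^2\le\eta^{13}\lambda$.
- (A3) $(1+2\eta)^{-1/2}[Z_1,z]$ is $\eta$-balanced.
- (A4) $(13\eta\sqrt\lambda)^{-1}X^\top[Z_1-\bar Z_1,\ z-\bar z]$ is $1$-balanced.

Three of the tools are borrowed. Balancedness is a form of the barrier of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) applied to random vectors. The cluster step is controlled by a volume potential, as in Gu and Eisenstat (1996). Line 5 uses the sampling rule of Achlioptas and McSherry (2007).

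### 3.3 Theoretical Properties

Running time is measured in real arithmetic, with normal and Bernoulli sampling and singular value decompositions available.

**Theorem 2.** *There are absolute constants $C$ and $L_0$ with the following property. Let $r\ge p$ and $L=\min\{\log(n/r),p^{1/20}\}\ge L_0$. For every $X\in\mathbb R^{n\times p}$ of full column rank, Algorithm 1 stops in expected time polynomial in $n$. Its output always satisfies*
$$
\mathrm{nnz}(Z)\le rp\qquad\text{and}\qquad N(X,Z)\ge2rL\,(1-CL^{-1/10}).
$$

If $n$ is at most a fixed power of $p$ and $p$ is large, then $L=\log(n/r)$. The theorem includes $r=p$, where a row subsample has only as many observations as parameters.

**Remark 3.** Theorem 2 gives a coreset-type bound in expectation. Since $\widetilde\beta$ is linear and unbiased, $\operatorname{var}(\widetilde\beta-\widehat\beta_{\rm OLS})=\operatorname{var}(\widetilde\beta)-\operatorname{var}(\widehat\beta_{\rm OLS})$. Hence $E\|X(\widetilde\beta-\widehat\beta_{\rm OLS})\|^2\le\sigma^2p(n/N-1)$. The expected residual sum of squares of OLS is $\sigma^2(n-p)$, so for $N\ge p$,
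$$
E\|y-X\widetilde\beta\|^2\le(1+p/N)\,E\|y-X\widehat\beta_{\rm OLS}\|^2 .
$$
As $L\to\infty$, a budget of $p^2$ elements therefore gives relative error $1+o(1)$ on every design.

## 4 Optimality

### 4.1 Weighted Selection

The converse allows twice as many columns in $Z$, and an arbitrary scaling matrix.

**Theorem 4.** *Let $r\ge p$ and $L=\log(n/r)\ge2$. Let $X$ have independent entries with $E\exp(ax_{ij})\le\exp(\nu^2a^2/2)$ for all real $a$. With probability at least $1-2e^{-rp}$, the following holds simultaneously for all $Z\in\mathbb R^{n\times2p}$ and $D\in\mathbb R^{p\times2p}$. If $\mathrm{nnz}(Z)\le rp$ and $DZ^\top y$ is unbiased for $\beta$ given $X$, then*
$$
E\big(\|DZ^\top y-\beta\|^2\mid X\big)\ge\frac{\sigma^2p}{2\nu^2r\,(L+C\log L)} .
$$

**Corollary 5.** *Suppose that $r\ge p$, $n/r\to\infty$ and $\log(n/r)\le p^{1/20}$. Then*
$$
\inf_{X}\ \sup_{\mathrm{nnz}(Z)\le rp}N(X,Z)=\{2+o(1)\}\,r\log(n/r),
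$$
*where $X$ ranges over all $n\times p$ matrices of full column rank. Gaussian designs attain the infimum asymptotically, in probability.*

Geometrically, put $\rho=r/n$. In this range, every $p$-dimensional subspace of $\mathbb R^n$ has all squared principal cosines at least $\{2-o(1)\}\rho\log(1/\rho)$ with some $p$-dimensional subspace that has a basis of density at most $\rho$. A uniformly random subspace is asymptotically the hardest one to approximate.

**Remark 6.** Theorem 4 also covers sparse designs. Let $x_{ij}$ equal each of $\pm\alpha^{-1/2}$ with probability $\alpha/2$, and zero otherwise. Then $E\exp\{\alpha\log(1+1/\alpha)x_{ij}^2\}=2$, so we may take $\nu^2=C/\{\alpha\log(1+1/\alpha)\}$. A set of $r/\alpha$ rows contains $rp$ non-zero elements on average. Element-wise selection can improve on the corresponding error level $\sigma^2p\alpha/r$ by a factor of at most $CL/\log(1+1/\alpha)$.

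### 4.2 Unweighted Selection

**Proposition 7.** *Let $2\le p\le r<n$.*

*(a) If $S$ ranges over binary matrices with at most $rp$ ones, then $\inf_X\max_SN(X,S\odot X)\le r$.*

*(b) Let $X$ have i.i.d. standard normal entries, and let $X^*$ retain the $r$ elements of largest magnitude in each column. If $n/r\to\infty$, then $N(X,X^*)=\{2+o_P(1)\}r\log(n/r)$.*

By part (b) and Theorem 4, the algorithm of Li et al. cannot be improved to first order on standard Gaussian designs. By part (a), weights are needed to obtain the same performance on all designs.

## 5 Discussion

In the range of Corollary 5, $rp$ weighted elements are worth $2r\log(n/r)$ observations in the worst case, to first order. The advantage over row selection thus requires neither sparsity nor large entries.

The result is asymptotic, and we have not optimized $L_0$ or the exponents. Some relation between $\log(n/r)$ and $p$ is necessary. Indeed, $rp$ elements touch at most $rp$ rows, so $N\le rp$ when the leverage scores are equal. For a large fixed $p$ and $n/r\to\infty$, the minimax value of $N/r$ lies between $p^{1/20}$ and $p$, and its order is open. It is also open whether the guarantee of Theorem 2 can be obtained in the $O(\mathrm{nnz}(X)+rp^2)$ time of the original algorithm.

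---

**SUPPLEMENTARY MATERIAL**

## 6 Technical details

### 6.1 Proof of Lemma 1

If $Z^\top X$ is singular, all three expressions in (1) vanish. Otherwise,
$$
\operatorname{var}(\widetilde\beta)=\sigma^2(Z^\top X)^{-1}Z^\top Z(X^\top Z)^{-1}=\sigma^2(X^\top P_ZX)^{-1}.
$$
The condition defining $N$ is therefore $NX^\top X\preceq nX^\top P_ZX$, which gives the equality. The inequality follows from $\|Z^\top Xb\|\le\|Z\|_2\|P_ZXb\|$ and $\|Xb\|\le\|X\|_2\|b\|$.

If $Z$ has rank $p$, let $U_X$ and $U_Z$ be orthonormal bases of the two column spaces. The minimum in (1) is $\sigma_{\min}^2(U_Z^\top U_X)$, which is symmetric in $X$ and $Z$. ∎

### 6.2 Proof of Theorem 2

Throughout, $X$ satisfies (2) and $L$ is sufficiently large. The Mills ratio bounds give $t^2=2\log(1/q)-\log\log(1/q)+O(1)$ and $t\le\tau\le t+1/t$. Hence $\tau^2=2L-O(\log L)$, and
$$
p/2\le k\le ne^{-L},\qquad p\le kL\le\lambda\le2kL,\qquad h\le5kL^{19}/p\le k. \tag{4}
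$$
The last inequality uses $p\ge L^{20}$. Inside the loop of line 3, (2) gives
$$
d\ge\eta^{13}p\ge p/L^2,\qquad \sum_i\omega_i^2=n,\qquad \omega_i\le\eta^{-7}. \tag{5}
$$
In particular, the Bernoulli means satisfy $k\omega_i/(nq)\le\eta^{-7}L^{-22}\le1$.

**Step 1: the cluster steps.** Each new column of $H$ is supported on rows where $H$ is zero. The columns of $H$ are therefore unit vectors with disjoint supports.

Write $A=X^\top H$, let $m$ be its number of columns, and put
$$
\Phi=\det(A^\top A)/(\lambda L^2)^m,
$$
with $\Phi=1$ initially. Suppose that $w$ is appended because of the index $i$. The unit vector $u_i\in W$ is orthogonal to the current $\mathrm{col}(A)$. Summing over the $h$ chosen neighbors,
$$
(u_i^\top X^\top w)^2=\frac dh\Big(\sum_{i'}\omega_{i'}|u_i^\top u_{i'}|\Big)^2\ge hdL^{-14}\ge hpL^{-16}\ge2\lambda L^2 .
$$
So $A$ keeps full column rank, and $\Phi$ at least doubles. Each deletion also increases $\Phi$. Since $m\le p$ and $\|A\|_2^2\le n$, we have $\Phi\le n^p$. Hence there are at most $p\log_2n$ cluster steps.

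The diagonal elements of $(A^\top A)^{-1}$ are the reciprocals of the squared distances tested in the deletion rule. After the deletions, therefore,
$$
\operatorname{tr}\{(A^\top A)^{-1}\}\le p/(\lambda L^2). \tag{6}
$$
Also, $H$ has at most $ph$ non-zero rows. By (4) and (5),
$$
\sum_{i\notin\mathcal I}\omega_i^2\le n'/L^2+ph\eta^{-14}\le3n/L^2. \tag{7}
$$

**Step 2: the threshold steps.** We need two lemmas.

**Lemma 8.** *Let $V$ be $\delta$-balanced with $j<p$ columns. Let $v$ be a random vector with $E(vv^\top)\preceq\delta^2I/(80p)$. The probability that $\|v\|\le1$ and $[V,v]$ is not $\delta$-balanced is at most $1/10$.*

*Proof.* Put $R=(b_{j+1}I-V^\top V)^{-1}$ and $c=V^\top v$. We have $\operatorname{tr}R\le p/\delta$. Since $\|V\|_2^2\le4$, we also have $E(cc^\top)\preceq\delta^2I/(20p)$. By Markov's inequality, with probability at least $9/10$,
$$
c^\top Rc\le\delta\qquad\text{and}\qquad\|Rc\|^2\le(\delta^2/p)\operatorname{tr}(R^2).
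$$
Suppose that these hold and $\|v\|\le1$. The Schur complement $s=b_{j+1}-\|v\|^2-c^\top Rc$ is then at least $\delta$. So $b_{j+1}I-[V,v]^\top[V,v]$ is positive definite, and its inverse has trace
$$
\operatorname{tr}R+\frac{1+\|Rc\|^2}{s}\le\operatorname{tr}R+\frac\delta p\operatorname{tr}(R^2)+\frac1\delta .
$$
Since $b_{j+1}-b_j=\delta/p$, each eigenvalue $\mu$ of $V^\top V$ satisfies
$$
\frac1{b_{j+1}-\mu}+\frac{\delta/p}{(b_{j+1}-\mu)^2}\le\frac1{b_j-\mu}.
$$
Summing over $\mu$ bounds the trace by $(j+1)/\delta$. ∎

**Lemma 9.** *In a threshold step, conditionally on the past, a candidate satisfies:*

1. $E\{\mathrm{nnz}(z)\}\le(1+\eta/2)k$;
2. $E\{(z-\bar z)(z-\bar z)^\top\}\preceq\eta^{-7}I/n$;
3. $E\big\|X^\top\bar z-\sqrt\lambda\,\theta/\|\theta\|\big\|^2\le C\lambda/L^2$;
4. $E(zz^\top)\preceq CL^3e^{-L}I/p$.

*Proof.* For $i\in\mathcal I$ we have $\operatorname{pr}(z_i\ne0)=k\omega_i/n$. Part 1 follows from $\sum_i\omega_i\le\sqrt{n'n}$. Given $\theta$, the coordinates of $z$ are independent. So the matrix in part 2 is diagonal, with entries at most $E(z_i^2)\le\omega_i/n$. This proves part 2.

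Let $f(g)=q^{-1}\operatorname{sign}(g)\mathbb I(|g|>t)$, so that $\bar z_i=(\sqrt k/n)\,\omega_if(u_i^\top\theta)$ on $\mathcal I$. The function $f$ is odd and $E\{gf(g)\}=\tau$. Its expansion in the orthonormal Hermite polynomials $\psi_l$ is therefore
$$
f(g)=\tau g+\sum_{l\ge3}a_l\psi_l(g).
$$
Let $\Pi$ be the coordinate projection onto $\mathcal I$. Separating the linear term gives
$$
\bar z=z^{\rm lin}+z^{\rm rem},\qquad z^{\rm lin}=n^{-1}\sqrt{\lambda/d}\;\Pi X\theta .
$$
The matrix $G=E(z^{\rm rem}z^{{\rm rem}\top})$ vanishes outside $\mathcal I\times\mathcal I$. On that set, Mehler's formula gives
$$
G_{ii'}=\frac k{n^2}\,\omega_i\omega_{i'}K(u_i^\top u_{i'}),\qquad K(\rho)=\sum_{l\ge3}a_l^2\rho^l .
$$

We bound $K$ in two ways. First, $|K|\le E\{f(g)^2\}=1/q$. Second, we use Gaussian hypercontractivity (Nelson, 1973): a function with Hermite coefficients $a_l$ satisfies
$$
\sum_la_l^2\rho^l\le\{E|f(g)|^{1+\rho}\}^{2/(1+\rho)}\qquad(0\le\rho\le1).
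$$
For our $f$ and $\rho=1/L$, the right side is at most $q^{-2/L}\le e^2$. Consequently,
$$
|K(\rho)|\le e^2(L|\rho|)^3\le e^2L^{-3}\rho^2\qquad(|\rho|\le L^{-6}).
$$

Each $i\in\mathcal I$ has fewer than $h$ neighbors, and
$$
\sum_{i'\in\mathcal I}\omega_{i'}^2(u_i^\top u_{i'})^2\le\|Xu_i\|^2/d=n/d .
$$
The norm of $G$ is at most the largest absolute row sum of the matrix $(G_{ii'}\omega_{i'}/\omega_i)_{i,i'\in\mathcal I}$, which has the same non-zero eigenvalues. By (4) and (5),
$$
\|G\|_2\le\frac k{n^2}\Big(\frac{e^2n}{L^3d}+\frac{h\eta^{-14}}q\Big)\le\frac k{n^2}\cdot\frac{(e^2+5)n}{Lp}\le\frac{13k}{npL}. \tag{8}
$$
It follows that $E\|X^\top z^{\rm rem}\|^2\le np\|G\|_2\le13\lambda/L^2$.

For the linear term, $X^\top z^{\rm lin}=\sqrt{\lambda/d}\,(\theta-B\theta)$, where $B=n^{-1}\sum_{i\notin\mathcal I}x_ix_i^\top\preceq I$. By (7),
$$
E\|B\theta\|^2\le E(\theta^\top B\theta)=\frac dn\sum_{i\notin\mathcal I}\omega_i^2\le\frac{3d}{L^2}.
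$$
Moreover,
$$
E\Big\|\frac\theta{\sqrt d}-\frac\theta{\|\theta\|}\Big\|^2\le E\Big(\frac{\|\theta\|^2}d-1\Big)^2=\frac2d\le\frac2{L^2}.
$$
These three estimates prove part 3.

Finally, $E(z^{\rm lin}z^{{\rm lin}\top})\preceq\lambda I/(nd)$. Together with part 2, this gives
$$
\|E(zz^\top)\|_2\le\frac{2\lambda}{nd}+2\|G\|_2+\frac{\eta^{-7}}n .
$$
Part 4 now follows from (4), (5) and (8). ∎

By part 1 and Markov's inequality, (A1) has probability at least $1-(1+\eta/2)/(1+2\eta)\ge\eta$. Condition on (A1). The bounds in parts 2–4 then grow by a factor of at most $1/\eta$, and the other conditions fail with the following conditional probabilities.

- By part 3, (A2) fails with probability at most $CL^{-2}\eta^{-14}=CL^{-3/5}$.
- The vector $(1+2\eta)^{-1/2}z$ has norm at most one. By part 4 and Lemma 8, (A3) fails with probability at most $1/10$.
- Put $v=X^\top(z-\bar z)/(13\eta\sqrt\lambda)\in\mathbb R^p$. By part 2 and (4), its conditional second moment matrix is at most $LI/(169\lambda)\preceq I/(80p)$. So $\|v\|>1$ with probability at most $1/80$. By Lemma 8, (A4) fails with probability at most $1/80+1/10$.

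Each candidate is therefore accepted with probability at least $\eta/2$.

**Step 3: the size of the correction.** Consider the state after line 3. By (6), at most $p/L^2$ singular values of $A$ are below $\sqrt\lambda$. Raising them to $\sqrt\lambda$ gives a matrix $A'$ with the same column space and $\|A-A'\|_F^2\le\lambda p/L^2$.

Form a $p\times p$ matrix $M_0$ from three blocks. The first is $A'$. The second consists of the vectors $\sqrt\lambda\,\theta/\|\theta\|$ belonging to the columns of $Z_1$, which are mutually orthogonal. The third is $\sqrt\lambda$ times an orthonormal basis of the final $W$. The three column spaces are mutually orthogonal, so $\sigma_{\min}(M_0)\ge\sqrt\lambda$. By (A2) and $\dim W<\eta^{13}p$,
$$
\|M-M_0\|_F^2\le\lambda p/L^2+2\eta^{13}\lambda p\le3\eta^{13}\lambda p .
$$
Mirsky's inequality states that $\sum_j\{\sigma_j(M)-\sigma_j(M_0)\}^2\le\|M-M_0\|_F^2$. With the definition of $\Delta$, it yields
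$$
\|\Delta\|_F^2\le3\eta^{13}\lambda p,\qquad\|\Delta\|_2\le\sqrt\lambda,\qquad\sigma_{\min}(M+\Delta)\ge\sqrt\lambda. \tag{9}
$$

**Step 4: sparsifying the correction.** In one draw of line 5, the error column has independent centered entries of variance at most $\eta^2/n$. The corresponding column $v$ of (3) satisfies
$$
E(vv^\top)\preceq\frac{1+n/p}{169n}I\preceq\frac I{80p},\qquad E\|v\|^2\le\frac{n'+n}{169n}\le\frac3{169}.
$$
The sparsity test fails with probability at most $1/2$, by Markov's inequality. By Lemma 8, the draw is accepted with probability at least $1/2-1/10-3/169>1/3$.

On completion, (3) is $1$-balanced, so
$$
\|Z_2-F\|_2\le26\eta,\qquad\|X^\top(Z_2-F)\|_2\le26\eta\sqrt p\le26\eta\sqrt\lambda. \tag{10}
$$
By (4) and (9),
$$
\mathrm{nnz}(Z_2)\le2\|\Delta\|_F^2/\eta^2\le12\eta^{11}kLp=12\eta kp .
$$

**Step 5: conclusion.** By (4) and (A1), each column of $Z_0$ has at most $(1+2\eta)k$ non-zero elements. Hence $\mathrm{nnz}(Z_0+Z_2)\le(1+14\eta)kp=rp$.

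The matrices $H$ and $Z_1$ occupy disjoint sets of rows, so (A3) gives $\|Z_0\|_2\le1+3\eta$. Also $\|F\|_2\le\sqrt{\lambda/n}\le\eta$. By (10),
$$
\|Z_0+Z_2\|_2\le1+30\eta .
$$
Since $X^\top F=\Delta$,
$$
X^\top(Z_0+Z_2)=(M+\Delta)+X^\top(Z_0-\bar Z_0)+X^\top(Z_2-F).
$$
The middle term has norm at most $26\eta\sqrt\lambda$ by (A4). By (9) and (10),
$$
\sigma_{\min}\{X^\top(Z_0+Z_2)\}\ge(1-52\eta)\sqrt\lambda .
$$

Multiplication by $J^\top$ increases neither the spectral norm nor the number of non-zero elements. If $X_0$ is the whitened design before its rows were split, then $X=JX_0$ and $X_0^\top Z=X^\top(Z_0+Z_2)$. Lemma 1 gives
$$
N(X_0,Z)\ge\lambda\Big(\frac{1-52\eta}{1+30\eta}\Big)^2\ge2rL(1-C\eta),
$$
and the original design has the same column space as $X_0$.

There are at most $1+p\log_2n$ passes through line 2, each with at most $p$ threshold steps. A threshold step takes at most $2/\eta$ draws in expectation, and a column in line 5 takes at most three. Each draw and test takes polynomial time. ∎

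### 6.3 Proof of Theorem 4

Put $s=rp$ and $\langle Q,X\rangle=\operatorname{tr}(Q^\top X)$. Let $\mathcal T$ be the set of matrices $ZD^\top$ of unit Frobenius norm, with $Z\in\mathbb R^{n\times2p}$, $D\in\mathbb R^{p\times2p}$ and $\mathrm{nnz}(Z)\le s$.

The factors may be arbitrarily ill-conditioned, so we cannot cover $\mathcal T$ by discretizing them. Zhang and Kileel (2023) bound the covering numbers of general polynomial images, with a term logarithmic in the ambient dimension. We avoid that term by applying the packing argument of Dudley (1978) to sign patterns. Warren (1968, Theorem 3) proved that $j\ge m$ real polynomials of degree at most two in $m$ variables realize at most $(8ej/m)^m$ sign patterns in $\{-1,1\}^j$.

**Lemma 10.** *For $0<\delta\le1$, the set $\mathcal T$ contains a $\delta$-net, in Frobenius norm, whose size has logarithm at most $s\{L+2+6\log(300/\delta)\}$.*

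*Proof.* There are $\binom{2np}s\le e^{s(L+2)}$ choices of $s$ positions for the non-zero elements of $Z$. Fix one. The entries of $ZD^\top$ are then quadratic polynomials in $m=s+2p^2\le3s$ variables.

Take $T$ such matrices of unit norm, at pairwise distances at least $\delta$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. Put $j=m+\lfloor(2\pi/\delta)\log T\rfloor$. Since $\binom T2e^{-j\delta/\pi}<1$, there are $j$ hyperplanes that contain none of the matrices and separate every pair. Warren's bound gives $T\le(8ej/m)^m$. With $a=(\log T)/m$, this implies
$$
e^a\le8e(1+2\pi a/\delta)\le(32\pi e/\delta)\,e^{a/2}.
$$
Thus $T\le(300/\delta)^{2m}$. A maximal $\delta$-separated set is a $\delta$-net, and we take the union of these nets over the choices of positions. ∎

For $l\ge0$, let $\mathcal T_l$ be such a net with $\delta=2^{-l}/L$. Then $\log|\mathcal T_l|\le s(L+C\log L+Cl)$. For any fixed matrix $B$ and $a>0$,
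$$
\operatorname{pr}\{\langle B,X\rangle>\nu\|B\|_F\sqrt{2a}\}\le e^{-a}.
$$
Apply this to all $B\in\mathcal T_0$ with $a=\log|\mathcal T_0|+s$. For $l\ge1$, apply it to all differences of an element of $\mathcal T_l$ and an element of $\mathcal T_{l-1}$ that have norm at most $3\cdot2^{-l}/L$, with $a=\log(|\mathcal T_l||\mathcal T_{l-1}|)+(l+1)s$. The total failure probability is at most $\sum_{l\ge0}e^{-(l+1)s}\le2e^{-s}$.

Every $Q\in\mathcal T$ is the sum of its nearest point in $\mathcal T_0$ and the differences between its successive nearest points. Outside the failure event,
$$
\begin{aligned}
\sup_{Q\in\mathcal T}\langle Q,X\rangle&\le\nu\sqrt{2s(L+C\log L)}+\frac{C\nu}L\sum_{l\ge1}2^{-l}\sqrt{s(L+l)}\\
&\le\nu\sqrt{2s(L+C\log L)},
\end{aligned}
$$
with a larger $C$ in the second line.

Now let $DZ^\top y$ be unbiased, and put $Q=ZD^\top$. Then $Q^\top X=I$, so
$$
p=\langle Q,X\rangle\le\|Q\|_F\,\nu\sqrt{2rp(L+C\log L)} .
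$$
The mean squared error equals $\sigma^2\|Q\|_F^2$, and the theorem follows. ∎

### 6.4 Proof of Corollary 5

The lower bound is Theorem 2. For the upper bound, let $X$ have i.i.d. standard normal entries. Since $p/n\to0$, we have $\|X^\top X/n-I\|_2\to0$ in probability (Davidson and Szarek, 2001). Taking traces in the definition of $N$ gives
$$
N(X,Z)\,E(\|\widetilde\beta-\beta\|^2\mid X)\le n\sigma^2\operatorname{tr}\{(X^\top X)^{-1}\}=\{1+o_P(1)\}\sigma^2p
$$
for all $Z$ with $Z^\top X$ invertible. Pad $Z$ with zero columns and apply Theorem 4 with $\nu=1$. ∎

### 6.5 Proof of Proposition 7

(a) Let $Y\in\mathbb R^{n\times(p-1)}$ have orthonormal columns, a zero first row, and squared norm $(p-1)/(n-1)$ in every other row. Such a matrix exists by the Schur–Horn theorem. For $\mu,\delta>0$, put
$$
v=(1,\mu,\ldots,\mu^{n-1})^\top,\qquad X=v1_p^\top+\delta[0,Y].
$$
The space $\mathrm{col}(X)=\mathrm{col}[v,Y]$ does not depend on $\delta$, and it tends to $\mathrm{col}[e_1,Y]$ as $\mu\to0$. We let $\delta\to0$ and then $\mu\to0$. There are finitely many $S$, so it suffices to bound the iterated upper limit of $N(X,S\odot X)$ for each. Whenever $S\odot X$ has rank less than $p$, we have $N=0$.

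Suppose first that $S$ has rank at least two. Choose $c$ such that $Sc\ne0$ and $(Sc)_1=0$, and let $i\ge2$ be the first non-zero position of $Sc$. As $\delta\to0$, the vector $(S\odot X)c$ tends to $\operatorname{diag}(v)Sc$. As $\mu\to0$, the direction of the latter tends to $\pm e_i$. By the symmetry in Lemma 1, the upper limit of $N$ is at most $n(p-1)/(n-1)\le p\le r$.

Otherwise, either $S$ has a zero column, or all its columns are the indicator of one set $T$ with $|T|\le r$. In the latter case, the columns of $S\odot X$ are supported on $T$. If $1\notin T$, testing (1) with $v/\|v\|$ shows that $N\to0$. If $1\in T$, averaging over the columns of $Y$ gives $N\le n(r-1)/(n-1)\le r$.

(b) Put $L=\log(n/r)$. Let $x_j^*$ be the $j$th column of $X^*$, and let $\mu=E\|x_j^*\|$. We have
$$
\|x_j^*\|^2\le2rL+\sum_i(x_{ij}^2-2L)_+ .
$$
Since $\operatorname{pr}(x_{ij}^2>a)\le e^{-a/2}$, this gives $\mu^2\le2rL+2r$. For fixed $\delta\in(0,1)$, the number of $i$ with $x_{ij}^2>2(1-\delta)L$ is binomial with mean at least $re^{\delta L}/(C\sqrt L)$. It therefore exceeds $r$ with probability tending to one. Hence $\mu^2=\{2+o(1)\}rL$, and $p=o(\mu^2)$.

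The norm $\|x_j^*\|$ is a $1$-Lipschitz function of the $j$th column of $X$. Gaussian concentration gives
$$
E\max_j(\|x_j^*\|-\mu)^2\le C\log(2p)=o(\mu^2). \tag{11}
$$
Both $X^{*\top}X$ and $X^{*\top}X^*$ have diagonal elements $\|x_j^*\|^2$. Let $O_1$ and $O_2$ be their off-diagonal parts.

We use the standard decoupling identity. A matrix with zero diagonal equals four times the average of its $T\times T^c$ blocks, padded with zeros, over all $T\subseteq\{1,\ldots,p\}$. The column blocks $X_T^*$ and $X_{T^c}$ are independent, and a standard Gaussian matrix of size at most $p\times p$ has expected norm at most $2\sqrt p$. Thus
$$
E\|X_T^{*\top}X_{T^c}\|_2\le2\sqrt p\,E\|X^*\|_2 .
$$
Changing the signs of the discarded elements shows that $X^*_{T^c}=E(X_{T^c}\mid X^*_{T^c})$. By Jensen's inequality, the same bound holds for $X_T^{*\top}X^*_{T^c}$. With $w^2=E\|X^*\|_2^2$, we obtain
$$
\max(E\|O_1\|_2,\ E\|O_2\|_2)\le8\sqrt p\,w .
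$$
Together with (11), this gives $w^2\le\{1+o(1)\}\mu^2+8\sqrt p\,w$. So $w=O(\mu)$, and both off-diagonal parts have expected norm $o(\mu^2)$.

The matrices $X^{*\top}X/\mu^2$, $X^{*\top}X^*/\mu^2$ and $X^\top X/n$ therefore differ from the identity by $o_P(1)$ in spectral norm. The variance formula in Section 6.1 yields $N(X,X^*)=\{1+o_P(1)\}\mu^2$. ∎
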